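\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\theta\vartheta
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\newcommand{\dt}{\partial_t}
\newcommand{\UM}{\mathcal U_M}
\newcommand{\cyl}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1.}\ }

\title{Optimal tracking rates for a phase field system\\
with a singular potential and a localized heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the three-dimensional Caginalp system with the logarithmic or the
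double obstacle potential. The control is a heat source of either sign, acting
on an arbitrary set of positive measure. We prove that the phase variable can be
kept, at all times, arbitrarily close in $L^2(\Omega)$ to any continuous
evolution with values in $[-1,1]$ that starts from the initial datum. In
particular, large controls bring the diffuse interface arbitrarily close, in
measure, to any prescribed measurable set. We also determine the price of
tracking. Suppose that the target is smooth, compatible with the initial and
boundary conditions, and separated from the pure phases, and that it does not
solve the source-free system away from the heater. Then the least
$L^p(\Omega)$ error that can be maintained at all times with controls bounded by
$M$ has the exact order $(\ln\ln M)^{-3/p}$, for $1\le p\le\infty$.

\medskip\noindent{\bf Key words:} Phase field system, singular potentials,
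diffuse interface, tracking controllability, cost of control, Runge
approximation.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 80A22, 35K55, 49J20,
93B05, 93C20.
\end{abstract}

\section{Introduction}

This paper deals with the control of the Caginalp phase field system \cite{Cag}
\begin{align}
 &\dt\theta-\Delta\theta+\dt\phi=mu &&\text{in }Q:=(0,T)\times\Omega,\label{e1}\\
 &\dt\phi-\Delta\phi+\beta(\phi)+\varpi(\phi)\ni\theta &&\text{in }Q,\label{e2}\\
 &\theta=0\quad\text{and}\quad\partial_n\phi=0 &&\text{on }\Sigma:=(0,T)\times\Gamma,\label{e3}\\
 &\theta(0)=\theta_0\quad\text{and}\quad\phi(0)=\phi_0 &&\text{in }\Omega.\label{e4}
\end{align}
Here $\Omega\subset\R^3$ is a body with boundary $\Gamma$, $\theta$ is the
relative temperature and $\phi$ is the order parameter. The control is $u$, and
the given function $m=m(x)\ge0$ describes the heater. The sum $\beta+\varpi$ is
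the derivative of a double-well potential, split into a monotone and a Lipschitz
part. We have in mind the logarithmic and the double obstacle potentials
\begin{equation}\label{pot}
 \mathcal W_{log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-cr^2,\qquad
 \mathcal W_{obs}(r)=I_{[-1,1]}(r)-cr^2,
\end{equation}
both of which confine $\phi$ to $[-1,1]$.

Colli, Gilardi, Marinoschi and Rocca \cite{CGMR} proposed to use $u$ to bring the
diffuse interface $\{|\phi|\le\eps\}$ as near as possible to a given set
$E\subset Q$. This means minimizing
\begin{equation}\label{J0}
 \mathcal J_0(u):=\tfrac12\,\bigl|\{|\phi|\le\eps\}\,\triangle\,E\bigr|
\end{equation}
over a control box. They replaced $\mathcal J_0$ by a class of continuous
functionals, which for the potentials \eqref{pot} contains the tracking functional
$\frac12\int_Q|\phi-\phi^*|^2$. For these they proved the existence of optimal
controls and, for smooth nonlinearities, first order necessary conditions. Such
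results do not tell how near to the target one actually gets. That is the
question we address.

If the heater is small, one expects a negative answer. Away from the heater the
state solves a source-free parabolic system, and for linear systems this
constraint passes to the limit. We show that singular potentials remove the
obstruction: every $\phi^\sharp\in C^0([0,T];L^2(\Omega))$ with
$|\phi^\sharp|\le1$ and $\phi^\sharp(0)=\phi_0$ is a limit, in that space, of
controlled phases. Hence the infimum of $\mathcal J_0$ tends to zero as the box
$\{|u|\le M\}$ grows, whatever the measurable set $E$. Our main result is the
sharp law
\begin{equation}\label{law}
 \inf_{|u|\le M}\ \sup_{0\le t\le T}\|\phi(t)-\phi^*(t)\|_{L^p(\Omega)}
 \asymp(\ln\ln M)^{-3/p},\qquad 1\le p\le\infty .
\end{equation}
It holds for smooth targets $\phi^*$ that satisfy the initial and boundary
conditions, stay away from $\pm1$, and do not solve the source-free system
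outside the support of $m$. Thus the cost of tracking such a target at all times
is doubly exponential. We also show that the cost of tracking it in $L^2(Q)$ is
simply exponential.

Three ideas give the upper bound in \eqref{law}. First, heat can be sent from the
heater to any point along a chain of $O(1/h)$ balls of radius $h$, in such a way
that at each instant the transport disturbs only a set of volume $O(h^3)$. The
logarithm of the required amplitude is multiplied by a constant for each ball.
Second, since $|\phi|\le1$, the $L^1$ error of the phase on this set is $O(h^3)$,
however large the temperature is. Third, the phase destroyed by the passage of
the heat can be restored at once. Indeed, there are rapidly decaying periodic
temperature fields of zero mean that erase the phase and replace it by any
prescribed value in $(-1,1)$. The lower bound says that no control does better.

Optimal control problems for phase field systems go back at least to \cite{HJ};
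see also \cite{CMR} for the control of an interface in the Penrose--Fife model.
The controllability results of \cite{Barbu,ABDK,GP} are local or restrict the
growth of the nonlinearity, and they prescribe the state at the final time only.
The sliding mode controls of \cite{BCGMR} hold the phase at a given profile, but
they act in all of $\Omega$ and, for that purpose, in the phase equation.
Tracking by remote controls has been studied for outputs of linear parabolic
equations, such as a boundary flux \cite{BZ}; see also \cite{ABM}. The cost
estimates of \cite{BZ}, like those of \cite{FZ} for approximate controllability,
are simply exponential. Tracking of the full state of finite-dimensional
quadratic systems, in a weak sense, is the subject of \cite{RT}. The tracking of
a whole phase separation process is proposed as an open problem in \cite{HMT},
in the different setting of the Cahn--Hilliard equation controlled through
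finitely many Fourier modes. We know of no earlier result on the tracking of
arbitrary phase evolutions of \eqref{e1}--\eqref{e4}, in the whole body, by a
localized source.

Several of our tools come from elsewhere. The transport of heat is a
quantitative, time-resolved form of the sweeping of poles in Runge's theorem; see
\cite{Jones,EGP} for parabolic Runge theorems and \cite{GH} for the use of Runge
approximation in control. Producing a mean effect from fast oscillations through
a nonlinearity is a familiar principle of geometric control (see, e.g.,
\cite{AS}). The chain argument in the lower bound is due to Domar \cite{Domar},
and it was combined with propagation of smallness for elliptic equations in
\cite{LP}.

The results are stated in Section~\ref{S2}, and Section~\ref{S3} collects
comparison properties of the state system. Sections~\ref{S4} and~\ref{S5} treat
the rewriting of the phase and the transport of heat. The controls are assembled
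in Section~\ref{S6}, and the lower bounds are proved in Section~\ref{S7}.

\section{Statement of the problem and results}\label{S2}

Let $\Omega\subset\R^3$ be a bounded connected open set of class $C^{1,1}$ and let
$T>0$. We write
\[
 H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H^1_0(\Omega),\quad
 W:=\{v\in H^2(\Omega):\partial_nv=0\},
\]
and $P:=\dt-\Delta$, $Q_t:=(0,t)\times\Omega$. The $L^p$ norm is denoted by
$\|\cdot\|_p$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $m\in L^\infty(\Omega)$ is nonnegative and not almost everywhere zero.
\item[(A2)] $\beta=\partial\widehat\beta$, where $\widehat\beta:\R\to[0,+\infty]$
is convex and lower semicontinuous, $\widehat\beta(0)=0$ and
$(-1,1)\subset D(\widehat\beta)\subset[-1,1]$. In $(-1,1)$ the graph $\beta$ is a
locally Lipschitz function and $|\beta(r)|\le C_\beta/(1-|r|)$. The function
$\varpi$ is Lipschitz continuous.
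\item[(A3)] $\theta_0\in V_0$, $\phi_0\in V$ and $\widehat\beta(\phi_0)\in L^1(\Omega)$.
\end{itemize}
Both potentials \eqref{pot} satisfy (A2). By \cite[Theorem~2.1]{CGMR}, for every
$u\in L^2(Q)$ problem \eqref{e1}--\eqref{e4} has a unique solution with
\[
 \theta\in H^1(0,T;H)\cap L^2(0,T;H^2(\Omega)\cap V_0),\qquad
 \phi\in H^1(0,T;H)\cap L^2(0,T;W).
\]
We denote its phase component by $\phi_u$. We set
\[
 \UM:=\{u\in L^\infty(Q):\ |u|\le M\text{ a.e. in }Q\},
\]
and let $\Omega_0$ be the largest open subset of $\Omega$ in which $m=0$ almost
everywhere.

Our first result identifies the closure of the set of controlled phases. The
conditions on $\phi^\sharp$ are clearly necessary.

\begin{theorem}\label{T1}
Let $\phi^\sharp\in C^0([0,T];H)$ satisfy $|\phi^\sharp|\le1$ and
$\phi^\sharp(0)=\phi_0$. Then there are controls $u_k\in L^\infty(Q)$ such that
$\phi_{u_k}\to\phi^\sharp$ in $C^0([0,T];H)$.
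\end{theorem}

We call $\phi^*$ a \emph{regular target} if $\phi^*\in C^3(\overline Q)$,
$\partial_n\phi^*=0$ on $\Sigma$ and $\max|\phi^*|<1$. The temperature and the
heat source that such a target would require are
\begin{equation}\label{star}
 \theta^*:=P\phi^*+\beta(\phi^*)+\varpi(\phi^*),\qquad
 f^*:=P\theta^*+\dt\phi^*\in\mathcal D'(Q).
\end{equation}
For the lower bounds we assume that the target is not already a solution away
from the heater:
\begin{equation}\label{nonfree}
 f^*\text{ does not vanish identically in }(0,T)\times\Omega_0 .
\end{equation}
Here is the main theorem.

\begin{theorem}\label{T2}
Let $\phi^*$ be a regular target that satisfies $\phi^*(0)=\phi_0$ and
\eqref{nonfree}. There are positive constants $c$, $C$, $M_0$ such that, for all
$M\ge M_0$ and $1\le p\le\infty$,
\begin{equation}\label{main}
 c\,(\ln\ln M)^{-3/p}\le\inf_{u\in\UM}\ \sup_{0\le t\le T}
 \|\phi_u(t)-\phi^*(t)\|_p\le C\,(\ln\ln M)^{-3/p}.
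\end{equation}
The upper bound does not require \eqref{nonfree}.
\end{theorem}

One logarithm disappears when the error is integrated in time.

\begin{theorem}\label{T3}
Under the assumptions of Theorem~\ref{T2} there are positive constants $a$, $c$,
$C$ such that, for all large $M$,
\[
 c\,(\ln M)^{-5/2}\le\inf_{u\in\UM}\|\phi_u-\phi^*\|_{L^2(Q)}\le C\,(\ln M)^{-a}.
\]
The upper bound does not require \eqref{nonfree}.
\end{theorem}

We come to the location of the interface. Fix $\eps\in(0,1)$. For a family of
measurable sets $E(t)\subset\Omega$, $0\le t\le T$, put
\[
 \mathcal D_E(M):=\inf_{u\in\UM}\ \sup_{0\le t\le T}
 \bigl|\{|\phi_u(t)|\le\eps\}\,\triangle\,E(t)\bigr| .
\]

\begin{theorem}\label{T4}
$i)$ For every measurable $E\subset Q$, the functional \eqref{J0} satisfies
$\inf_{\UM}\mathcal J_0\to0$ as $M\to\infty$.

$ii)$ Let $E(t)=\{|\phi^*(t)|\le\eps\}$, where $\phi^*$ is a regular target with
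$\phi^*(0)=\phi_0$ and
\begin{equation}\label{transv}
 \sup_{0\le t\le T}\ \sup_{s>0}\ s^{-1}
 \bigl|\{\eps-s\le|\phi^*(t)|\le\eps+s\}\bigr|<\infty .
\end{equation}
Then $\mathcal D_E(M)\le C(\ln\ln M)^{-3}$ for large $M$.

$iii)$ Let $B_r\subset B_{2r}\subset B_{3r}\subset\Omega_0$ be concentric balls,
and let $|\phi_0|\le\eps/2$ in $B_{3r}$. There is $t_*\in(0,T]$ with the following
property. If, for some $\bar t\in(0,t_*]$,
\[
 E(t)\supset B_{3r}\setminus B_{2r}\quad\text{for }t\le\bar t
 \qquad\text{and}\qquad E(\bar t)\cap B_r=\emptyset,
\]
then $\mathcal D_E(M)\ge c(\ln\ln M)^{-3}$ for some $c>0$ and all large $M$.
\end{theorem}

\begin{remark}
Part $iii)$ concerns the creation of a droplet inside the interfacial region. It
shows that the rate in $ii)$ cannot be improved in general. Indeed, let
$\phi_0=0$, let $\bar x$ be the center of the balls, and take
$\phi^*=a(t)b(|x-\bar x|^2)$ with $a$ and $b$ smooth. Suppose that $b(0)=1$,
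$b'<0$ on $[0,4r^2)$, $b=0$ on $[4r^2,\infty)$, $0\le a<1$, $a(0)=0$ and
$a(t_*)b(r^2)>\eps$. Then both $ii)$ and $iii)$ apply.
\end{remark}

\begin{remark}
The upper bound in \eqref{main} fails for the quartic potential when $p\ge3$. In
that case, convergence of $\phi_{u_k}$ to $\phi^*$ in $L^3(Q)$ forces the
temperatures to converge to $\theta^*$ in $\mathcal D'(Q)$, which contradicts
\eqref{nonfree}. We also stress what is not claimed. Only the phase is tracked,
and the temperature takes very large values of both signs. No rate is given for
targets that touch $\pm1$. The exponents in Theorem~\ref{T3} are not claimed to be
optimal.
\end{remark}

We shall use the Remez inequality of \cite{BG}. If $B\subset\R^3$ is a ball,
$D\subset B$ has positive measure and $q$ is a polynomial of degree at most $N$,
then $\sup_B|q|\le(12|B|/|D|)^N\sup_D|q|$. Apply it to the part of $D$ where $|q|$
is at most twice its mean value on $D$. With $R:=768$ and $N\ge1$, we obtain
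\begin{equation}\label{remez}
 \sup_B|q|\le\frac{R^N}{|D|}\int_D|q|\qquad\text{whenever }|D|\ge|B|/16 .
\end{equation}
In the proofs, $c$ and $C$ are positive constants that may vary from place to
place. They may depend on the data and on the target, but never on the control or
on the parameters $M$, $p$, $h$, $\eta$, $\lambda$.

\section{The state system}\label{S3}

We split the temperature as $\theta=y_u+z$, where both terms vanish on $\Sigma$
and
\begin{equation}\label{split}
 Py_u=mu,\quad y_u(0)=0,\qquad Pz=-\dt\phi,\quad z(0)=\theta_0 .
\end{equation}
Suppose that $P\zeta=-\dt v$ and $\zeta=0$ on $\Sigma$. Integrating in time and
then testing by $\zeta$, as in \cite{CGMR}, we find
\begin{equation}\label{latent}
 \|\zeta\|_{L^2(Q_t)}\le\|\zeta(0)+v(0)-v\|_{L^2(Q_t)} .
\end{equation}
Since $|\phi|\le1$, this inequality and the maximum principle give
\begin{equation}\label{zbound}
 \|z\|_{L^2(Q)}\le C\qquad\text{and}\qquad
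 \|y_u\|_\infty\le T\|m\|_\infty\|u\|_\infty .
\end{equation}

Let $g\in L^2((a,b)\times\Omega)$. A \emph{$\beta$-solution with forcing $g$} is a
function $\psi\in H^1(a,b;H)\cap L^2(a,b;W)$ such that
$\xi:=g-P\psi\in\beta(\psi)$ almost everywhere. There is exactly one for each
initial datum in $V$ with integrable potential \cite{Brezis}. By monotonicity, two
$\beta$-solutions satisfy
\begin{equation}\label{L2}
 \|(\psi_1-\psi_2)(t)\|_2\le\|(\psi_1-\psi_2)(s)\|_2+\int_s^t\|g_1-g_2\|_2
 \qquad\text{for }s\le t.
\end{equation}
When $\beta$ is replaced by $\partial I_{[-1,1]}$, we speak of \emph{obstacle
solutions}. We also consider them on the torus $\Tor:=\R^3/\mathbb Z^3$, and in
balls with no boundary condition. Constants in $[-1,1]$ are obstacle solutions
with zero forcing. If $\psi$ is an obstacle solution with forcing $g$, then so is
$\psi(k^2t,kx)$, with forcing $k^2g(k^2t,kx)$. We have $P\psi=0$ almost everywhere
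in $\{|\psi|=1\}$, whence $|P\psi|\le|g|$. So obstacle solutions with bounded
forcing are continuous away from the parabolic boundary. On $\Tor$, Kato's
inequality $P(\psi_1-\psi_2)^+\le|g_1-g_2|$ yields
\begin{equation}\label{Linf}
 (\psi_1-\psi_2)^+(t)\le e^{(t-s)\Delta}(\psi_1-\psi_2)^+(s)
 +\int_s^t\|g_1-g_2\|_\infty .
\end{equation}

\begin{lemma}\label{local}
Let $B=B_r(x)$, and let $\psi,\psi_1,\psi_2$ be obstacle solutions in
$(a,b)\times B$ with bounded forcings $g,g_1,g_2$. Then
\begin{equation}\label{loccomp}
 (\psi_1-\psi_2)(b,x)\le\|(\psi_1-\psi_2)^+(a)\|_{L^\infty(B)}
 +\int_a^b\|g_1-g_2\|_{L^\infty(B)}+\frac{12(b-a)}{r^2}.
\end{equation}
Moreover, if $b-a=r^2$ and $\pm g\ge14r^{-2}$, then $\psi(b,x)=\pm1$.
\end{lemma}

\begin{proof}
Set
\[
 v(t,x'):=\|(\psi_1-\psi_2)^+(a)\|_{L^\infty(B)}+\int_a^t\|g_1-g_2\|_{L^\infty(B)}
 +\frac{2|x'-x|^2+12(t-a)}{r^2}.
\]
The function $\psi_1-\psi_2-v$ is nonpositive on the parabolic boundary. Where it
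is positive we have $\xi_1\ge\xi_2$, hence $P(\psi_1-\psi_2-v)\le0$. Testing by its
positive part gives \eqref{loccomp}.

Next, let $g\ge14r^{-2}$ and $\underline\psi:=1-2(|x'-x|^2+b-t)/r^2$. Then
$P\underline\psi=14r^{-2}$, and $\underline\psi\le-1$ on the parabolic boundary.
Where $\psi<\underline\psi$ we have $\psi<1$, so that $P\psi\ge g\ge
P\underline\psi$. Hence $\psi\ge\underline\psi$ and $\psi(b,x)=1$. The other sign
is symmetric.
\end{proof}

Over a short time, every $\beta$ acts like the obstacle graph, regardless of the
size of the forcing.

\begin{lemma}\label{short}
Let $\psi$ be a $\beta$-solution and $\psi^\circ$ an obstacle solution in
$(a,b)\times\Omega$, with the same forcing and initial datum. If $b-a\le1$, then
$\|\psi-\psi^\circ\|_\infty\le(1+C_\beta)\sqrt{b-a}$.
\end{lemma}

\begin{proof}
Put $s:=\sqrt{b-a}$ and $v:=\psi^\circ-\psi-s-C_\beta(t-a)/s$. Where $v>0$ we have
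$\psi^\circ>-1$ and $\psi<1-s$. There $\xi^\circ\ge0$ and
$\xi\le\beta(1-s)\le C_\beta/s$, so that $Pv\le0$. Testing by $v^+$ gives $v\le0$.
The opposite inequality is proved in the same way.
\end{proof}

\section{Rewriting the phase}\label{S4}

In this section we work on $\Tor$. Let $\mathcal T$ be the space of real
trigonometric polynomials with zero mean. For $w\in\mathcal T$, the function
$e^{t\Delta}w$ is defined for all $t\in\R$ and is $O(e^{-t})$ as $t\to+\infty$.

\begin{lemma}\label{conv}
Let $\psi$ be an obstacle solution in $(0,\infty)\times\Tor$ whose forcing
satisfies $\|g(t)\|_\infty\le Ke^{-t}$. Then there is a number $\psi_\infty$ such
that $\|\psi(t)-\psi_\infty\|_\infty\le C(1+K)e^{-t}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\bar\psi(t)\in[-1,1]$ be the mean value of $\psi(t)$. We have
$\xi\,(\psi-\bar\psi)\ge0$. Testing by $\psi-\bar\psi$ and using the Poincar\'e
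inequality, whose constant is $4\pi^2>1$, we get
$\|\psi(s)-\bar\psi(s)\|_2\le C(1+K)e^{-s}$. Now apply \eqref{Linf} to $\psi$ and
the constant $\bar\psi(s)$, in both orders. This gives
$\|\psi(t)-\bar\psi(s)\|_\infty\le C(1+K)e^{-s}$ for $t\ge s+1$, and the assertion
follows.
\end{proof}

For $\ell\in[-1,1]$ and $w\in\mathcal T$, let $L(\ell,w)$ be the limit
$\psi_\infty$ of the obstacle solution with $\psi(0)=\ell$ and forcing
$e^{t\Delta}w$. By \eqref{Linf}, $L$ is $1$-Lipschitz in $\ell$. Although the
forcing has zero mean, it can turn one pure phase almost entirely into the other.

\begin{lemma}\label{pump}
We have $\sup_{w\in\mathcal T}L(-1,w)=1$.
\end{lemma}

\begin{proof}
\step{A gain from any level}
We show that for each $\ell\in[-1,1)$ there is $w\in\mathcal T$ with
$L(\ell,w)>\ell$. The function $Z:=te^{t\Delta}w$ solves $PZ=e^{t\Delta}w$ and
$Z(0)=0$. Let $\mathcal G_a$ be the heat kernel of $\Tor$ at time $a\in(0,1)$. For
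$w=1-\mathcal G_a$ we have $Z=t(1-\mathcal G_{t+a})\le C$ uniformly in $a$, while
\[
 Z(a,0)\le a-a(8\pi a)^{-3/2}\to-\infty\qquad\text{as }a\to0 .
\]
For fixed $a$, truncating the Fourier series of $w$ changes $Z$ as little as we
wish, uniformly in $(t,x)$. Put $d:=(1-\ell)/3$. We take $a$ small, truncate, and
multiply by a positive factor. This gives $w\in\mathcal T$ with
\[
 \sup Z\le d\qquad\text{and}\qquad\min Z=-(1+\ell+d).
\]
The function $\ell+d+Z$ takes values in $[-1,\ell+2d]$, so it is an obstacle
solution with forcing $e^{t\Delta}w$. By \eqref{Linf}, the solution $\psi$ starting
from $\ell$ satisfies $\psi\le\ell+2d<1$. Hence $\xi\le0$. If $\xi$ vanished
identically, $\psi$ would equal $\ell+Z$, which takes values below $-1$. Therefore
$L(\ell,w)=\ell-\int_0^\infty\!\int_\Tor\xi>\ell$.

\step{Composition}
We claim that, for $w_1,w_2\in\mathcal T$ and integers $k\to\infty$,
\begin{equation}\label{compos}
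 L\bigl(\ell,\,k^2w_1(k\,\cdot)+w_2\bigr)\to L(\ell_1,w_2),\qquad
 \text{where }\ell_1:=L(\ell,w_1).
\end{equation}
Let $\psi$, $\psi_1$, $\psi_2$ be the solutions that define the left-hand side,
$L(\ell,w_1)$ and $L(\ell_1,w_2)$, respectively. By \eqref{Linf}, $\psi(1/k)$ is
uniformly within $C/k$ of $\psi_1(k,k\,\cdot)$, and hence within $C/k$ of $\ell_1$.
Also $\psi_2(1/k)$ is within $C/k$ of $\ell_1$. The forcings of $\psi$ and $\psi_2$
differ by $O(e^{-k})$ in $L^1(1/k,\infty;L^\infty(\Tor))$. So \eqref{Linf} gives
\eqref{compos}.

\step{Conclusion}
Suppose that the supremum is $\bar\ell<1$. Choose $w_2$ with
$L(\bar\ell,w_2)>\bar\ell$. Then choose $w_1$ with $\ell_1=L(-1,w_1)$ so close to
$\bar\ell$ that $L(\ell_1,w_2)>\bar\ell$. Now \eqref{compos} contradicts the
definition of $\bar\ell$.
\end{proof}

\begin{proposition}\label{writer}
For each $\ell_0\in(0,1)$ there are $K\ge1$ and $\eta_0>0$ with the following
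property. For $|\ell|\le\ell_0$ and $0<\eta\le\eta_0$ there is $w\in\mathcal T$ such
that
\begin{equation}\label{w1}
 \|w\|_\infty\le\eta^{-K},\qquad\int_2^\infty\|e^{t\Delta}w\|_\infty\,dt\le\eta,
\end{equation}
and the obstacle solutions $\psi^\pm$ in $(1,\infty)\times\Tor$ with forcing
$e^{t\Delta}w$ and $\psi^\pm(1)=\pm1$ satisfy
\begin{equation}\label{w2}
 \|\psi^\pm(t)-\ell\|_\infty\le\eta\qquad\text{for }t\ge2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $w^\circ\in\mathcal T$ with $L(-1,w^\circ)>\ell_0$. Choose an integer $N$ that
exceeds the length of every frequency vector in $\mathbb Z^3$ occurring in
$w^\circ$ and satisfies $(2\pi N)^{-2}<L(-1,w^\circ)-\ell_0$. Put
\[
 w_b:=b\,w^\circ+\cos(2\pi Nx_1),\qquad -1\le b\le1 .
\]
For a large integer $k$, let $\psi_b^\pm$ be the obstacle solutions with forcing
$e^{t\Delta}w_b$ that equal $\pm1$ at time $-k^2/2$. By \eqref{Linf} with $s=0$, the
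limit at infinity of $\psi^+_1$ exceeds $\ell_0$. By symmetry, that of
$\psi^+_{-1}$ is less than $-\ell_0$. The limit of $\psi_b^+$ is continuous in $b$,
again by \eqref{Linf}. So we can fix $b$ for which it equals $\ell$.
Lemma~\ref{conv} then gives $\|\psi_b^+(t)-\ell\|_\infty\le Ce^{-t}$ for $t\ge0$,
with $C$ independent of $k$ and $b$.

Next we show that the initial datum is forgotten. As $t\to-\infty$, uniformly in
$x$ and $b$,
\[
 e^{t\Delta}w_b=e^{4\pi^2N^2|t|}\bigl(\cos(2\pi Nx_1)+o(1)\bigr).
\]
Put $r:=1/(12N)$. There is $T_0\ge1$, independent of $k$ and $b$, such that
$e^{t\Delta}w_b\ge14r^{-2}$ in $B_{2r}(0)$ for $t\le-T_0$. By Lemma~\ref{local},
both $\psi^+_b$ and $\psi^-_b$ equal $1$ in $[1-k^2/2,-T_0]\times B_r(0)$. Their
difference $v$ vanishes there and satisfies
$\frac12\frac d{dt}\|v\|_2^2+\|\nabla v\|_2^2\le0$. The Poincar\'e inequality for
functions vanishing in $B_r(0)$ gives $\|v(-T_0)\|_2\le Ce^{-ck^2}$. By
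\eqref{Linf}, $\|v(t)\|_\infty\le Ce^{-ck^2}$ for $t\ge0$.

Finally, set $w:=k^2(e^{-3k^2\Delta/2}w_b)(k\,\cdot)$. Then
$\psi^\pm(t,x)=\psi_b^\pm(k^2(t-3/2),kx)$. The integral in \eqref{w1} and the norms
in \eqref{w2} are at most $Ce^{-ck^2}$, while $\|w\|_\infty\le Ce^{Ck^2}$. It
suffices to take $k^2$ comparable to a large multiple of $\ln(1/\eta)$.
\end{proof}

\section{Transport of heat along a chain of balls}\label{S5}

Let $G_t(x):=(4\pi t)^{-3/2}e^{-|x|^2/4t}$. Choose $m_0>0$ such that
$\omega:=\{m\ge m_0\}$ has positive measure, and let $x^0\in\Omega$ be a density
point of $\omega$. We use parameters
\begin{equation}\label{param}
 0<h\le h_0,\qquad 0<\eta\le h^8,\qquad\tau:=\eta^5,
\end{equation}
where $h_0<1$ is small and will be decreased finitely many times. In particular,
we require that $\omega$ fills at least half of $B_r(x^0)$ for all $r\le h_0$.

Let $x_*\in\Omega$ satisfy $\dist(x_*,\Gamma)\ge\eta$. There are open balls
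$B^j:=B_h(x^j)\subset\Omega$, $0\le j\le J$, such that
\[
 J\le C/h,\qquad|x^{j+1}-x^j|\le h/2,\qquad|x_*-x^J|\le h-\eta .
\]
Indeed, by the uniform interior ball condition, a point near $\Gamma$ can be moved
along the inner normal into a fixed compact subset of $\Omega$. The points of that
subset are joined to $x^0$ by paths of bounded length at a fixed positive distance
from $\Gamma$. We put $n:=J+\lceil\ln(1/\eta)\rceil$, so that
\begin{equation}\label{n}
 e^{-n}\le e^{J-n}\le\eta,\qquad n\le C\bigl(h^{-1}+\ln(1/\eta)\bigr)\le C\eta^{-1/8}.
\end{equation}
Note that $n$ is large when $h_0$ is small.

We measure progress along the chain by the \emph{levels}
\[
 k_j(x):=j+\ln\frac h{h-|x-x^j|}\qquad\text{for }x\in B^j .
\]
Observe that $k_J(x_*)\le n$. For an interval $I$ and an integer $l\ge0$, set
\[
 F(I):=\bigcup_{j}\{x\in B^j:k_j(x)\in I\},\qquad F_l:=F([l-3,l+4]).
\]
We have $|\{k_j\ge\kappa\}|\le4\pi h^3e^{j-\kappa}$, and only indices
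$j\le\min\{J,l+4\}$ contribute to $F_l$. Hence
\begin{equation}\label{front}
 |F_l|\le Ch^3\min\{1,e^{J-l}\}.
\end{equation}
Given a constant $\Lambda\ge6$, we define the times
\[
 s(\kappa):=e^{\Lambda(\kappa-2n)},\qquad t_0:=0,\qquad
 t_l:=s(l)\ \ (1\le l\le n),\qquad t_{n+1}:=\tau .
\]
Then $t_n\le\eta^\Lambda<\tau$. The next lemma delivers a unit of heat to a point of
level $k$ by the time $s(k)$. Until then, the disturbance during the interval
$[t_l,t_{l+1}]$ is confined to $F_l$.

\begin{lemma}\label{transport}
There is an absolute constant $\Lambda_0\ge6$ such that the following holds if
$\Lambda\ge\Lambda_0$ and $h_0$ is small, depending on $\Lambda$. Let $x\in B^j$ and
$k:=k_j(x)\le n$. There is a function $g_{x,j}$, vanishing outside $\omega$, with
$\|g_{x,j}\|_\infty\le\exp(e^{3\Lambda n})$ and
\begin{align}
 |G_t*g_{x,j}(x')-G_t(x'-x)|&\le e^{-1/\eta}
 &&\text{if }t\ge s(k),\ x'\in\R^3,\label{tr1}\\
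 |G_t*g_{x,j}(x')|&\le e^{-1/\eta}
 &&\text{if }0<t\le s(k),\ t\in[t_l,t_{l+1}],\ x'\notin F_l .\label{tr2}
\end{align}
\end{lemma}

\begin{proof}
\step{The path}
For $0\le\kappa\le j$, let $\gamma(\kappa)$ be the piecewise affine path with
$\gamma(i)=x^i$ at the integers, and put $r(\kappa):=h$. For $j\le\kappa\le k$, let
$\gamma(\kappa)$ be the point of the segment $[x^j,x]$ where $k_j=\kappa$, and put
$r(\kappa):=he^{j-\kappa}$. Then $r$ is nonincreasing, $e^{-2n}\le r\le1$,
$|\gamma'|\le r$, and
\begin{equation}\label{ball}
 B_{r(\kappa)/4}(\gamma(\kappa))\subset F([\kappa-2,\kappa+2]).
\end{equation}
Indeed, if $i\le\kappa\le i+1\le j$, this ball lies in $B_{3h/4}(x^i)$, where
$i\le k_i\le i+\ln4$. If $\kappa\ge j$, the distance of its points from
$\partial B^j$ lies between $3r(\kappa)/4$ and $5r(\kappa)/4$.

\step{Matching moments}
Define absolute constants by
\[
 b:=256(1+4\ln R),\qquad 4\delta\sqrt b=e^{-1}R^{-4},\qquad\Lambda_0:=1/\delta .
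\]
Let $I:=\lfloor k/\delta\rfloor$, $\kappa_i:=i\delta$ for $0\le i\le I$, and
$\kappa_{I+1}:=k$. Write $\gamma_i,r_i,s_i$ for the values of $\gamma,r,s$ at
$\kappa_i$, and put
\[
 X_i:=\frac{r_i^2}{b\,s_i}\ge\frac{e^{(\Lambda-4)n}}b\ge1,\qquad N_i:=\lceil X_i\rceil .
\]
Since $\Lambda\delta\ge1$, we have $X_{i+1}\le X_i/2$ for $i<I$. Thus
$N_i+\dots+N_I\le4X_i$.

Let $D_0:=\omega\cap B_{\delta r_0}(\gamma_0)$ and $D_i:=B_{\delta r_i}(\gamma_i)$ for
$1\le i\le I$. Starting from the Dirac mass $\nu_{I+1}$ at $x$, we define
$\nu_i\in L^\infty(D_i)$ by backward induction. Both $D_i$ and the support of
$\nu_{i+1}$ lie in the closed ball of center $\gamma_i$ and radius $2\delta r_i$,
and $D_i$ fills at least $1/16$ of it. By \eqref{remez} and the Hahn--Banach
theorem, there is $\nu_i\in L^\infty(D_i)$ that has the same moments of order less
than $N_i$ as $\nu_{i+1}$ and satisfies
\[
 \|\nu_i\|_\infty\le R^{N_i}|D_i|^{-1}\|\nu_{i+1}\| .
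\]
Here $\|\cdot\|$ is the total variation. Consequently $\|\nu_i\|$ and
$\|\nu_{i+1}\|$ are at most $R^{4X_i}$. We set $g_{x,j}:=\nu_0$. Since
$X_0\le e^{2\Lambda n}$ and $|D_0|\ge ch^3$, the bound on $\|g_{x,j}\|_\infty$ holds
for large $n$.

\step{Estimates}
For a real point $x'$, a unit vector $\mathbf e$ and $\zeta\in\mathbb C$, we have
$|G_t(x'+\zeta\mathbf e)|\le t^{-3/2}e^{|\zeta|^2/4t}$. Cauchy's inequality on the
circle $|\zeta|=\sqrt{Nt}$ gives
$|\partial_{\mathbf e}^NG_t|\le N!\,t^{-3/2}(2/\sqrt{Nt})^N$. We expand the kernel
about $\gamma_i$ and use the equality of moments. For $t\ge s_i$ we have
$N_it\ge r_i^2/b$, and therefore, everywhere in $\R^3$,
\begin{equation}\label{late}
 |G_t*(\nu_i-\nu_{i+1})|\le2R^{4X_i}t^{-3/2}(4\delta\sqrt b)^{N_i}
 \le2s(0)^{-3/2}e^{-X_i}\qquad(i\le I).
\end{equation}
Now let $t\le s_i$ and $|x'-\gamma_i|\ge r_i/4$. Then $x'$ is at distance at least
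$r_i/8$ from the support of $\nu_i$. The function $t^{-3/2}e^{-r_i^2/(256t)}$ is
increasing on $(0,s_i]$, so that
\begin{equation}\label{early}
 |G_t*\nu_i(x')|\le R^{4X_i}s_i^{-3/2}e^{-bX_i/256}\le s(0)^{-3/2}e^{-X_i}
 \qquad(i\le I+1).
\end{equation}
The sum of all the right-hand sides in \eqref{late} and \eqref{early} is at most
\[
 3(n/\delta+2)\,e^{3\Lambda n}\exp\bigl(-e^{(\Lambda-4)n}/b\bigr)\le\exp(-e^n)\le e^{-1/\eta}
\]
for large $n$. Summing \eqref{late} over $i$ proves \eqref{tr1}.

In the situation of \eqref{tr2}, let $i$ be the least index with $t\le s_i$. Then
$l\le\kappa_i\le l+1+\delta$. By \eqref{ball}, $x'\notin F_l$ implies
$|x'-\gamma_i|\ge r_i/4$. Write $\nu_0=\nu_i+\sum_{i'<i}(\nu_{i'}-\nu_{i'+1})$, and
apply \eqref{early} to the first term and \eqref{late} to the others.
\end{proof}

\section{Construction of the controls}\label{S6}

We first build a short pulse that deposits heat at a given point and leaves the
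phase almost as it found it. Let $G^D_t(x,x')$ be the Dirichlet heat kernel of
$\Omega$.

\begin{proposition}\label{pulse}
Let $\ell_0\in(0,1)$ and $L_0>0$. There are $h_0$ and $C$ such that the following
holds for parameters as in \eqref{param}. Let $|a|\le1$, let $x_*\in\Omega$ with
$\dist(x_*,\Gamma)\ge\eta$, and let $\psi_0\in W^{1,\infty}(\Omega)$ with
$|\psi_0|\le\ell_0$ and $|\nabla\psi_0|\le L_0$. Then there is a control $u$,
vanishing for $t>\tau$, such that
\begin{gather}
 \|u\|_\infty\le\exp\exp\bigl(C(h^{-1}+\ln(1/\eta))\bigr),\label{p1}\\
 \|y_u(t)-aG^D_t(\cdot,x_*)\|_\infty\le\eta\qquad\text{for }t\ge\tau .\label{p2}
\end{gather}
Moreover, the $\beta$-solution $\psi$ with forcing $y_u$ and $\psi(0)=\psi_0$
satisfies
\begin{equation}\label{p3}
 \bigl|\{|\psi(t)-\psi_0|>\eta^{1/2}\}\bigr|\le Ch^3\quad\text{for }0\le t\le\tau,
 \qquad\|\psi(\tau)-\psi_0\|_2\le C\eta^{1/4}.
\end{equation}
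\end{proposition}

\begin{proof}
Take $K$ from Proposition~\ref{writer}, and use the setting of Section~\ref{S5}
with $\Lambda:=\max\{\Lambda_0,K+16\}$. We call a quantity \emph{negligible} if its
modulus is at most $e^{Cn-c/\eta}$. By \eqref{n}, such a quantity is smaller than
$\eta^2$ when $h_0$ is small.

\step{Step 1: cubes and exits}
Let $\mathcal S$ be the union of $\Gamma$, the point $x_*$, the spheres
$\partial B^j$, and the sets $\{k_j=i\}$ for integers $i\le n+4$. A closed cube
$q\subset\Omega$ of the grid of mesh $\eta$ is \emph{good} if
$\dist(q,\mathcal S)\ge\eta$. For each $l\le n$, a good cube is either contained in
$F_l$ or disjoint from it. Let $q'$ be the set of points of $q$ at distance at
least $3\eta^2$ from $\partial q$. The complement $\mathcal N$ in $\Omega$ of the
union of the sets $q'$, over all good cubes, satisfies
\begin{equation}\label{N}
 |\mathcal N|\le Cn^2\eta\le C\eta^{3/4}.
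\end{equation}
Choose smooth functions $\chi_q:\R^3\to[0,1]$, supported in $q$ and equal to $1$ at
the points of $q$ at distance at least $\eta^2$ from $\partial q$, with
$|D^i\chi_q|\le C\eta^{-2i}$ for $i\le4$.

An \emph{exit} is a pair $(q,l)$ with $q$ good, $1\le l\le n$, $q\subset F_{l-1}$
and $q\cap F_l=\emptyset$. There are at most $C\eta^{-4}$ exits. If $(q,l)$ is an
exit, each $x\in q$ has an index $j$ such that
\begin{equation}\label{level}
 l-4\le k_j(x)<l-3 .
\end{equation}
Let $\ell_q$ be the value of $\psi_0$ at the center of $q$. Let $w_q$ and
$\psi_q^\pm$ be given by Proposition~\ref{writer} for $\ell=\ell_q$; we regard them
as periodic functions on $\R^3$. For each exit put
\[
 Y_{q,l}(t,x):=t_l^{-1}\bigl(e^{(t/t_l)\Delta}w_q\bigr)(x/\sqrt{t_l}),\qquad
 v_{q,l}:=\chi_q\,Y_{q,l}(0).
\]
Then $Y_{q,l}(t)=G_t*Y_{q,l}(0)$ and $|Y_{q,l}|\le e^{Cn}$ for $t\ge0$.

\step{Step 2: the initial deposit}
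The kernels $G_t$, $t\ge s(0)$, are uniformly Lipschitz. By a fine partition of
$q$, we thus find a finite combination $\mu_{q,l}$ of Dirac masses in $q$, with
$\|\mu_{q,l}\|\le\|v_{q,l}\|_1$, such that $G_t*(\mu_{q,l}-v_{q,l})$ is negligible
for $t\ge s(0)$. To each mass of $\mu_{q,l}$ we attach an index $j$ as in
\eqref{level}. We add the mass $a$ at $x_*$, with index $J$. List all these masses,
with their positions and indices, as $(a_\alpha,x_\alpha,j_\alpha)$. Their levels
$k_\alpha:=k_{j_\alpha}(x_\alpha)$ are at most $n$, and $\sum|a_\alpha|\le e^{Cn}$.
Define
\[
 g:=\sum_\alpha a_\alpha\,g_{x_\alpha,j_\alpha},\qquad U(t):=G_t*g .
\]
By Lemma~\ref{transport}, up to a negligible error,
\begin{equation}\label{repr}
 U(t,x)=\sum_{\alpha:\ s(k_\alpha)\le t}a_\alpha\,G_t(x-x_\alpha)
\end{equation}
for $t\in[t_l,t_{l+1}]$, $t>0$ and $x\notin F_l$. For $t=\tau$ this holds for every
$x$. Since $\eta^4/\tau=1/\eta$, the masses at distance at least $\eta^2$ from $x$
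contribute negligibly when $t\le\tau$. We draw three consequences.

(a) $U$ is negligible on $(0,\tau]\times\Gamma$, because $\Gamma$ meets no $F_l$.

(b) Let $q$ be good, $q\cap F_l=\emptyset$, $t\in[t_l,t_{l+1}]$, $t>0$ and
$\dist(x,q')\le\eta^2$. Then, up to a negligible error,
\begin{equation}\label{inq}
 U(t,x)=\sum_{i\le l:\ (q,i)\text{ is an exit}}Y_{q,i}(t,x).
\end{equation}
Indeed, only the masses in $q$ matter. Those of an exit $(q,i)$ with $i\le l$
appear in \eqref{repr}, by \eqref{level}. Their sum is $G_t*\mu_{q,i}(x)$, which is
negligibly far from $Y_{q,i}(t,x)$ because $\chi_q=1$ in $B_{\eta^2}(x)$. Those of
an exit $(q,i)$ with $i>l$ have level at least $l-3$. As $q\cap F_l=\emptyset$,
their level exceeds $l+4$, so they do not appear in \eqref{repr}.

(c) $\|U(\tau)-aG_\tau(\cdot-x_*)\|_\infty\le C\eta^2$. To see this, write
$Y_{q,l}(0)=\Delta^2Z$ with $Z:=t_l(\Delta^{-2}w_q)(\cdot/\sqrt{t_l})$. By
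\eqref{w1}, $\|Z\|_\infty\le C\eta^{\Lambda-K}$. Integrating by parts, we get
\[
 |G_\tau*v_{q,l}(x)|\le\|Z\|_\infty\,\|\Delta^2(\chi_qG_\tau(x-\cdot))\|_1
 \le C\eta^{\Lambda-K}\tau^{-2}\le C\eta^6 ,
\]
and we sum over the exits.

\step{Step 3: the control}
Let $\sigma:=\exp(-e^{4\Lambda n})$. Put $u:=g/(\sigma m)$ in
$(0,\sigma)\times\omega$ and $u:=0$ elsewhere. Since
$\|g\|_\infty\le e^{Cn}\exp(e^{3\Lambda n})$, estimate \eqref{p1} follows from
\eqref{n}. The solution of the heat equation in $\R^3$ with source $mu$ and zero
initial datum is
\[
 \widetilde U(t)=\frac1\sigma\int_{(t-\sigma)^+}^tU(t')\,dt' .
\]
For $t\ge t_1$ it differs from $U(t)$ by at most $C\sigma\|g\|_\infty/t_1$, which is
negligible. For $l=0$, the sum in \eqref{inq} is empty, so (a) and (b) say that $U$
is negligible throughout $(0,t_1]$ at the points concerned. Hence (a)--(c) hold for
$\widetilde U$ as well.

By (a) and the maximum principle, $y_u-\widetilde U$ is negligible in
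$[0,\tau]\times\Omega$. Likewise $G_\tau(\cdot-x_*)-G^D_\tau(\cdot,x_*)$ is
negligible in $\Omega$. Thus \eqref{inq} holds for $y_u$, and (c) gives \eqref{p2}
at $t=\tau$. The maximum principle extends \eqref{p2} to later times.

\step{Step 4: the phase}
Let $\psi^\circ$ be the obstacle solution with forcing $y_u$ and initial datum
$\psi_0$. Fix $t\in[t_l,t_{l+1}]$, $t>0$. Let $q$ be a good cube disjoint from
$F_{l-1}\cup F_l$, where $F_{-1}:=\emptyset$, and let $x\in q'$. We claim that
\begin{equation}\label{restored}
 |\psi^\circ(t,x)-\ell_q|\le Cn\eta .
\end{equation}
We use \eqref{loccomp} in $B:=B_{\eta^2}(x)$. Its last term is at most
$12\tau/\eta^4=12\eta$.

If $q$ meets none of $F_0,\dots,F_l$, then $y_u$ is negligible in $(0,t)\times B$,
by \eqref{inq}. Moreover $|\psi_0-\ell_q|\le C\eta$ in $B$. Comparison with the
constant $\ell_q$ gives \eqref{restored}.

Otherwise there is an exit $(q,i)$ with $i\le l-1$ such that $q$ is disjoint from
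$F_i,\dots,F_l$. By \eqref{inq}, in $(t_i,t)\times B$ the difference $y_u-Y_{q,i}$
is, up to a negligible error, the sum of the $Y_{q,i'}$ over the earlier exits of
$q$. For these we have $t_i\ge2t_{i'}$, so \eqref{w1} yields
\[
 \int_{t_i}^t\|y_u-Y_{q,i}\|_{L^\infty(B)}\le Cn\eta .
\]
The functions $\psi_q^\pm(\cdot/t_i,\cdot/\sqrt{t_i})$ are obstacle solutions with
forcing $Y_{q,i}$. At time $t_i$ they equal $\pm1$, so they enclose
$\psi^\circ(t_i)$. Since $t\ge2t_i$, inequalities \eqref{loccomp} and \eqref{w2}
give \eqref{restored}.

By \eqref{restored} and Lemma~\ref{short}, we have
$|\psi(t)-\psi_0|\le Cn\eta\le\eta^{1/2}$ almost everywhere outside
$\mathcal N\cup F_{l-1}\cup F_l$. By \eqref{front} and \eqref{N}, this set has
measure at most $Ch^3$. For $l=n$ its measure is at most $C\eta^{3/4}$, by
\eqref{n}. This proves \eqref{p3}.
\end{proof}

We now use many pulses, one after another.

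\begin{proposition}\label{track}
Let $\phi^*$ be a regular target. There are $h_0$ and $C$ such that, for
$0<\lambda\le h\le h_0$, there exist a control $u$ and sets $S_t\subset\Omega$ with
\begin{gather}
 \|u\|_\infty\le\exp\exp\bigl(C(h^{-1}+\ln(1/\lambda))\bigr),\label{k1}\\
 |S_t|\le Ch^3,\qquad
 \|\phi_u(t)-\phi^*(t)\|_{L^2(\Omega\setminus S_t)}
 \le C_0\|\phi_0-\phi^*(0)\|_2+C\lambda\label{k2}
\end{gather}
for all $t\in[0,T]$. The set $S_t$ is empty for $t$ outside a set of measure at
most $\lambda^2$. The constant $C_0$ depends only on $T$ and $\varpi$.
\end{proposition}

\begin{proof}
\step{Step 1: point sources}
Let $z^*$ solve $Pz^*=-\dt\phi^*$ with $z^*=0$ on $\Sigma$ and $z^*(0)=\theta_0$.
Then $y^*:=\theta^*-z^*$ belongs to $H^1(Q)\subset L^4(Q)$. Replace $y^*$ by zero
within distance $2\lambda^4$ of $\partial Q$, and mollify at scale $\lambda^4$. We
obtain a smooth function $y^\flat$, supported in $Q$ at distance at least
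$\lambda^4$ from $\partial Q$, such that
\[
 \|y^\flat-y^*\|_{L^2(Q)}\le C\lambda,\qquad
 \|f\|_{L^2(Q)}\le C\lambda^{-8},\qquad\text{where }f:=Py^\flat .
\]
If $\|v\|_{L^\infty(0,T;H)}\le1$, the solution of $-\dt\zeta-\Delta\zeta=v$ with
$\zeta=0$ on $\Sigma$ and $\zeta(T)=0$ is bounded in $C^{\alpha}(\overline Q)$, for
some fixed $\alpha\in(0,1)$ \cite[Ch.~III, Theorems~7.1 and~10.1]{LSU}.

Put $\rho:=\lambda^{9/\alpha}$. Let $K_1,\dots,K_N$ be the cubes of the grid of
mesh $\rho$ in $\R^4$ that meet $\supp f$. Then $N\le C\rho^{-4}$, and the numbers
$a_i:=\int_{K_i}f$ satisfy $|a_i|\le1$. Each time layer contains at most
$C\rho^{-3}$ of these cubes. So we can choose points $(\tau_i,x_i)\in K_i$ with
$|\tau_i-\tau_j|\ge\rho^5$ for $i\ne j$. Define
\[
 y^\sharp(t):=\sum_{i:\ \tau_i<t}a_i\,G^D_{t-\tau_i}(\cdot,x_i).
\]
For $v$ and $\zeta$ as above,
\[
 \int_Q(y^\flat-y^\sharp)\,v=\sum_i\int_{K_i}f\,\bigl(\zeta-\zeta(\tau_i,x_i)\bigr)
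 \le C\lambda^{-8}\rho^\alpha=C\lambda .
\]
By duality, $\|y^\sharp-y^*\|_{L^1(0,T;H)}\le C\lambda$.

\step{Step 2: pulses}
Take $\eta:=\rho^{20}$ and $\tau=\eta^5$. For small $h_0$, the intervals
$I_i:=(\tau_i,\tau_i+\tau]$ are disjoint and contained in $(0,T)$, and
\[
 \eta\le h^8,\qquad\dist(x_i,\Gamma)\ge\eta,\qquad
 N\eta^{1/4}\le C\lambda,\qquad N\tau\le\lambda^2 .
\]
Apply Proposition~\ref{pulse} with $a=a_i$, $x_*=x_i$ and $\psi_0=\phi^*(\tau_i)$,
and shift time by $\tau_i$. We obtain controls $u_i$ and $\beta$-solutions $\psi_i$
on $I_i$. Put $u:=\sum_iu_i$, which satisfies \eqref{k1}. Let
$\tilde y:=y_u-\sum_i1_{I_i}y_{u_i}$ be the temperature produced by the completed
pulses. By \eqref{p2} and the bound $\|G^D_t(\cdot,x)\|_2\le Ct^{-3/4}$,
\begin{equation}\label{ytilde}
 \|\tilde y-y^*\|_{L^1(0,T;H)}\le C\lambda+CN(\eta+\tau^{1/4})\le C\lambda .
\end{equation}

\step{Step 3: stability}
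Write $\phi=\phi_u$. Let $\hat\phi:=\psi_i$ on $I_i$ and $\hat\phi:=\phi^*$ at all
other times. On $I_i$, $\hat\phi$ is a $\beta$-solution with forcing $y_{u_i}$.
Between the pulses it is a $\beta$-solution with forcing $y^*+z^*-\varpi(\phi^*)$.
By \eqref{p3}, its jumps in $H$ add up to at most $CN\eta^{1/4}\le C\lambda$. The
forcing of $\phi$ is $y_u+z-\varpi(\phi)$, so the difference of the forcings is
\[
 (\tilde y-y^*)+(z-z^*)-\bigl(\varpi(\phi)-\varpi(\phi^*)\bigr)
 +\sum_i1_{I_i}\bigl(\theta^*-\varpi(\phi^*)\bigr).
\]
Put $d(t):=\|\phi(t)-\hat\phi(t)\|_2$. Since $N\tau\le\lambda^2$, and by
\eqref{latent}, we have
\[
 \|\phi-\phi^*\|_{L^2(Q_t)}\le\|d\|_{L^2(0,t)}+C\lambda,\qquad
 \|z-z^*\|_{L^2(Q_t)}\le\|\phi-\phi^*\|_{L^2(Q_t)}+\sqrt T\,d(0).
\]
Apply \eqref{L2} on the successive intervals and use \eqref{ytilde}. This gives
\[
 d(t)\le(1+T)\,d(0)+C\lambda+(1+\|\varpi'\|_\infty)\sqrt T\,\|d\|_{L^2(0,t)} .
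\]
Squaring and applying the Gronwall lemma, we obtain $d(t)\le C_0d(0)+C\lambda$.
Finally, let $S_t:=\{|\psi_i(t)-\phi^*(\tau_i)|>\eta^{1/2}\}$ for $t\in I_i$, and
$S_t:=\emptyset$ otherwise. Then \eqref{k2} follows from \eqref{p3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Approximate finitely many values $\phi^\sharp(t)$ in $H$ by functions in
$C_c^\infty(\Omega)$ of modulus less than $1$, and join them by a smooth partition
of unity in time. This gives regular targets $\phi^*$ arbitrarily close to
$\phi^\sharp$ in $C^0([0,T];H)$. For each of them, apply Proposition~\ref{track}
with $\lambda=h\to0$. Since $|\phi_u-\phi^*|\le2$ and $C_0$ does not depend on
$\phi^*$, the assertion follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{T2} and~\ref{T3}]
Apply Proposition~\ref{track} with $\lambda=h^5$ and $h=C_1/\ln\ln M$. If $C_1$ is
a large constant and $M$ is large, then $u\in\UM$. By \eqref{k2} and Chebyshev's
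inequality,
\begin{equation}\label{weak}
 \bigl|\{|\phi_u(t)-\phi^*(t)|>h^3\}\bigr|\le Ch^3\qquad\text{for all }t\in[0,T].
\end{equation}
Hence $\|\phi_u(t)-\phi^*(t)\|_1\le Ch^3$. Interpolation with
$|\phi_u-\phi^*|\le2$ gives the upper bound in \eqref{main}.

For Theorem~\ref{T3}, take $h=h_0$ instead. Then
$\|\phi_u-\phi^*\|_{L^2(Q)}\le C\lambda$ and
$\|u\|_\infty\le\exp(C\lambda^{-C})$. We choose $\lambda=(\ln M)^{-a}$ with $a>0$
small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, parts $i)$ and $ii)$]
The function $1-1_E$ is a limit in $L^2(Q)$ of functions $\phi^\sharp$ as in
Theorem~\ref{T1}, and hence of phases $\phi_u$. On
$\{|\phi_u|\le\eps\}\triangle E$ we have
$|\phi_u-(1-1_E)|\ge\min\{\eps,1-\eps\}$. This proves $i)$. Part $ii)$ follows from
\eqref{weak} and from \eqref{transv} with $s=h^3$.
\end{proof}

\section{Lower bounds}\label{S7}

Let $u\in L^\infty(Q)$ and $\phi=\phi_u$, and extend $y=y_u$ by zero to $t<0$. Then
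$y$ is a smooth solution of the heat equation in $(-\infty,T]\times\Omega_0$. We
write $\cyl_r(t,x):=(t-r^2,t]\times B_r(x)$. The first lemma says that a large value
of $y$ either saturates the phase on a fixed fraction of a ball, or comes with a
much larger value nearby.

\begin{lemma}\label{growth}
For each $\kappa\in(0,1)$ there are $A_*$ and $c_*>0$, independent of $u$, with the
following property. Let $t_0\le T$, $B_r(x_0)\subset\Omega_0$ and
$A:=|y(t_0,x_0)|\ge A_*$. If $A^{-1/25}\le r\le1$ and $|y|\le A^{17/16}$ in
$\cyl_r(t_0,x_0)$, then
\[
 \bigl|\{x\in B_r(x_0):|\phi(t_0,x)|>\kappa\}\bigr|\ge c_*r^3 .
\]
\end{lemma}

\begin{proof}
The interior estimates for the heat equation give an absolute constant $C_2\ge1$
such that, for unit vectors $\mathbf e$ and $N\ge1$,
\begin{equation}\label{analytic}
 |\partial_{\mathbf e}^Ny|\le N!\,(C_2/r)^NA^{17/16}\qquad\text{in }\cyl_{r/2}(t_0,x_0).
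\end{equation}
Let $B$ be the ball of center $x_0$ and radius $r/(C_2R^2)$, and let
$D:=\{x\in B:|y(t_0,x)|>A^{3/4}\}$. We claim that $|D|\ge|B|/2$. Choose $N$ with
$A^{1/8}\le R^N<RA^{1/8}$, and let $q$ be the Taylor polynomial of $y(t_0)$ at $x_0$
of degree $N-1$. By \eqref{analytic}, $|y(t_0)-q|\le R^{-2N}A^{17/16}$ in $B$. If the
claim were false, \eqref{remez} applied to $B\setminus D$ would give
\[
 A=|q(x_0)|\le R^NA^{3/4}+R^{-N}A^{17/16}\le RA^{7/8}+A^{15/16},
\]
which is impossible for large $A$.

Put $\varrho:=rA^{-1/3}$ and let $x\in D$. By \eqref{analytic} and the equation
$\dt y=\Delta y$, the oscillation of $y$ in $\cyl_\varrho(t_0,x)$ is at most
$CA^{17/16-1/3}=CA^{35/48}$. For large $A$, therefore, $y$ has constant sign in this
cylinder, and there
\[
 |y|\ge\tfrac12A^{3/4}\ge14A^{2/3+2/25}\ge14\varrho^{-2}.
\]
In particular $t_0-\varrho^2\ge0$. Let $\psi^\circ$ be the obstacle solution in
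$(t_0-\varrho^2,t_0)\times\Omega$ with forcing $y$ and initial datum
$\phi(t_0-\varrho^2)$. By Lemma~\ref{local}, $|\psi^\circ(t_0)|=1$ in $D$. On the
other hand, $\phi$ is a $\beta$-solution with forcing $y+z-\varpi(\phi)$. Thus
\eqref{L2}, \eqref{zbound} and Lemma~\ref{short} give
$\|\phi(t_0)-\psi^\circ(t_0)\|_2\le C\varrho$. Consequently
\[
 \bigl|\{x\in D:|\phi(t_0,x)|\le\kappa\}\bigr|\le\frac{C\varrho^2}{(1-\kappa)^2}
 \le\frac{Cr^3A^{1/25-2/3}}{(1-\kappa)^2},
\]
which is at most $|B|/4$ for large $A$.
\end{proof}

\begin{lemma}\label{chain}
Let $\kappa\in(0,1)$ and $d\in(0,1]$. There are $\bar A$, $M_0$ and $c>0$ with the
following property. Let $M\ge M_0$, $u\in\UM$, $B_d(x_0)\subset\Omega_0$ and
$|y(t_0,x_0)|\ge\bar A$. Then the function
$\mu(t):=|\{x\in B_d(x_0):|\phi(t,x)|>\kappa\}|$ satisfies
\[
 \sup_{0\le t\le t_0}\mu(t)\ge c\,(\ln\ln M)^{-3}\qquad\text{and}\qquad
 \int_0^{t_0}\mu(t)\,dt\ge c\,(\ln M)^{-5}.
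\]
\end{lemma}

\begin{proof}
Take $\bar A\ge\max\{2^{17},2A_*\}$ so large that
$\sum_{j\ge0}(2^j\bar A)^{-1/30}\le d/2$. Let $\Phi(A)$ stand for either
$A^{17/16}$ or $2A$, and let $h\in(0,d/2)$. We construct points $(t_j,x_j)$,
starting from $(t_0,x_0)$. Put
\[
 A_j:=|y(t_j,x_j)|,\qquad r_j:=\max\{h,A_j^{-1/30}\}.
\]
If $|y|\le\Phi(A_j)$ in $\cyl_{r_j}(t_j,x_j)$, we stop. Otherwise we choose
$(t_{j+1},x_{j+1})$ in this cylinder with $A_{j+1}>\Phi(A_j)\ge2A_j$.

For $j<N:=\lfloor d/(2h)\rfloor$ we have $r_0+\dots+r_j\le d$, and so
$B_{r_j}(x_j)\subset B_d(x_0)$. If the construction does not stop at any $j<N$,
then $A_N\ge\exp((17/16)^N)$ in the first case and $A_N\ge2^N$ in the second. But
$A_N\le CM$ by \eqref{zbound}. Take $h=C_3/\ln\ln M$ in the first case and
$h=C_3/\ln M$ in the second, with $C_3>0$ a sufficiently small constant. Then, for
large $M$, the construction stops at some $j<N$.

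In the first case, Lemma~\ref{growth} gives $\mu(t_j)\ge c_*h^3$. In the second
case, interior estimates give $|y(t,x_j)|\ge A_j/2$ for $t_j-cr_j^2\le t\le t_j$,
with an absolute constant $c<3/4$. If $\bar A$ is large enough, then
$2A_j\le(A_j/2)^{17/16}$ and $r_j/2\ge(A_j/2)^{-1/25}$. So Lemma~\ref{growth}
applies at each of these points $(t,x_j)$, with radius $r_j/2$. Integration in time
gives $\int_0^{t_0}\mu\ge ch^5$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{T2} and~\ref{T3}]
By \eqref{nonfree}, there is $\zeta\in C_c^\infty((0,T)\times\Omega_0)$ with
$\langle f^*,\zeta\rangle=1$. Choose $\zeta_1$ in the same space with $\zeta_1=1$ on
$\supp\zeta$. Choose $d\le1$ such that $B_d(x)\subset\Omega_0$ for all
$(t,x)\in\supp\zeta_1$. Let $\kappa:=(1+\max|\phi^*|)/2$, and take $\bar A$ from
Lemma~\ref{chain}. Given $u\in\UM$, put $v:=\phi-\phi^*$. Note that
$|v|\ge1-\kappa$ wherever $|\phi|>\kappa$.

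If $|y|\ge\bar A$ at some point of $\supp\zeta_1$, both lower bounds follow from
Lemma~\ref{chain}. Otherwise, by \eqref{zbound}, $\theta$ is bounded in
$L^2(\supp\zeta_1)$ independently of $u$. Let $\xi\in\beta(\phi)$ be the selection
occurring in \eqref{e2}. We have
\begin{equation}\label{diff}
 Pv+\xi-\beta(\phi^*)+\varpi(\phi)-\varpi(\phi^*)=\theta-\theta^* .
\end{equation}
Testing by $\zeta_1^2v$ and using $|v|\le2$, we obtain
\[
 \int_Q\zeta_1^2\bigl(\xi-\beta(\phi^*)\bigr)v\le C\|v\|_{L^2(Q)} .
\]
Moreover, $|\xi-\beta(\phi^*)|\le C|v|+C(\xi-\beta(\phi^*))v$. This follows from the
Lipschitz continuity of $\beta$ where $|\phi|\le\kappa$, and from its monotonicity
elsewhere. Hence the norm of $\xi-\beta(\phi^*)$ in $L^1(\supp\zeta)$ is at most
$C\|v\|_{L^2(Q)}$. Since $P\theta+\dt\phi=0$ in $(0,T)\times\Omega_0$, identity
\eqref{diff} and integration by parts give
\[
 1=\langle f^*,\zeta\rangle=-\langle P(\theta-\theta^*)+\dt v,\zeta\rangle
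 \le C\|v\|_{L^2(Q)} .
\]
Finally, $\|v\|_{L^2(Q)}^2\le2T\sup_t\|v(t)\|_1\le C\sup_t\|v(t)\|_p$. So in this
case all the errors are bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, part $iii)$]
Use Lemma~\ref{chain} with $\kappa=\eps$ and $d=\min\{1,r/2\}$. Suppose first that
$|y|\ge\bar A$ at some point of $[0,\bar t]\times\partial B_{5r/2}$. Then, at some
time $t\le\bar t$, we have $|\phi(t)|>\eps$ on a subset of
$B_{3r}\setminus B_{2r}\subset E(t)$ of measure at least $c(\ln\ln M)^{-3}$, as
required.

Otherwise the maximum principle gives $|y|\le\bar A$ in
$[0,\bar t]\times B_{5r/2}$. Take $\zeta\in C_c^\infty(B_{5r/2})$ with $\zeta=1$ in
$B_r$, and put $v:=(|\phi|-\eps/2)^+\sign\phi$. We test \eqref{e2} by $\zeta^2v$.
Since $\xi v\ge0$ and $\zeta v(0)=0$, estimate \eqref{zbound} gives
\[
 \frac12\int_\Omega\zeta^2|v(\bar t)|^2\le\int_{Q_{\bar t}}
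 \bigl(|\nabla\zeta|^2v^2+\zeta^2|\theta-\varpi(\phi)|\,|v|\bigr)\le C\sqrt{\bar t},
\]
with $C$ independent of $u$, $E$ and $\bar t$. If $t_*$ is small and
$\bar t\le t_*$, it follows that $|\phi(\bar t)|\le\eps$ on at least half of $B_r$.
As $E(\bar t)\cap B_r=\emptyset$, the symmetric difference at time $\bar t$ has
measure at least $|B_r|/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.A. Agrachev, A.V. Sarychev, Navier--Stokes equations:
controllability by means of low modes forcing, J. Math. Fluid Mech. {\bf 7}
(2005), 108--152.

\bibitem{ABDK} F. Ammar-Khodja, A. Benabdallah, C. Dupaix, I. Kostin,
Controllability to the trajectories of phase-field models by one control force,
SIAM J. Control Optim. {\bf 42} (2003), 1661--1680.

\bibitem{ABM} J. Apraiz, J.A. B\'arcena-Petisco, J. Mu\~noz-Matute, Tracking
controllability on moving targets for parabolic equations, arXiv:2603.28449 (2026).

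\bibitem{Barbu} V. Barbu, Local controllability of the phase field system,
Nonlinear Anal. {\bf 50} (2002), 363--372.

\bibitem{BCGMR} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Sliding
mode control for a nonlinear phase-field system, SIAM J. Control Optim. {\bf 55}
(2017), 2108--2133.

\bibitem{BZ} J.A. B\'arcena-Petisco, E. Zuazua, Tracking controllability for the
heat equation, arXiv:2310.00314 (2023).

\bibitem{Brezis} H. Brezis, ``Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert'', North-Holland, Amsterdam, 1973.

\bibitem{BG} Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials
in $n$ variables, Math. USSR-Izv. {\bf 7} (1973), 345--356.

\bibitem{Cag} G. Caginalp, An analysis of a phase field model of a free boundary,
Arch. Rational Mech. Anal. {\bf 92} (1986), 205--245.

\bibitem{CGMR} P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Optimal control for a
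phase field system with a possibly singular potential, arXiv:1410.6718 (2014).

\bibitem{CMR} P. Colli, G. Marinoschi, E. Rocca, Sharp interface control in a
Penrose--Fife model, arXiv:1403.4446 (2014).

\bibitem{Domar} Y. Domar, On the existence of a largest subharmonic minorant of a
given function, Ark. Mat. {\bf 3} (1957), 429--440.

\bibitem{EGP} A. Enciso, M.\'A. Garc\'ia-Ferrero, D. Peralta-Salas, Approximation
theorems for parabolic equations and movement of local hot spots, Duke Math. J.
{\bf 168} (2019), 897--939.

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate
controllability for heat equations: the linear case, Adv. Differential Equations
{\bf 5} (2000), 465--514.

\bibitem{GH} O. Glass, T. Horsin, Approximate Lagrangian controllability for the
2-D Euler equation. Application to the control of the shape of vortex patches,
J. Math. Pures Appl. {\bf 93} (2010), 61--90.

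\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'ia, Controllability results for
some nonlinear coupled parabolic systems by one control force, Asymptot. Anal.
{\bf 46} (2006), 123--162.

\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar, L. de Teresa, Global
controllability of the Cahn--Hilliard equation, arXiv:2512.12562 (2025).

\bibitem{HJ} K.-H. Hoffmann, L.S. Jiang, Optimal control of a phase field model for
solidification, Numer. Funct. Anal. Optim. {\bf 13} (1992), 11--27.

\bibitem{Jones} B.F. Jones, Jr., An approximation theorem of Runge type for the heat
equation, Proc. Amer. Math. Soc. {\bf 52} (1975), 289--292.

\bibitem{LSU} O.A. Lady\v zenskaja, V.A. Solonnikov, N.N. Ural'ceva, ``Linear and
quasilinear equations of parabolic type'', Amer. Math. Soc., Providence, RI, 1968.

\bibitem{LP} A. Logunov, H. Papazov, An elliptic adaptation of ideas of Carleman
and Domar from complex analysis related to Levinson's log log theorem, J. Math.
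Phys. {\bf 62} (2021), 061510.

\bibitem{RT} M. Rissel, M. Tucsnak, Approximate tracking controllability of systems
with quadratic nonlinearities, arXiv:2511.12634 (2025).

\end{thebibliography}
\end{document}
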